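# Fixed Ratio or Fixed Cutoff: The Dynamics of Pruning by Update Size in Time-triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruned time-triggered federated learning ranks weights by the size of their local update and sets a fixed fraction of them to zero. This rule first removes the weights that have stopped moving, however large they are. We ask where it leads. We assume smooth losses, bounded iterates, damped server averaging, nearly homogeneous data, and pruning after the local step. If each tier prunes below a fixed cutoff, the iterates are on average nearly stationary for the loss plus an explicit convex penalty, which is the $\ell_1$ norm when the cutoffs agree. Under a common fixed ratio the iterates can settle only at $\ell_1$-penalized or unpenalized stationary points, but they need not settle. On a strongly convex quadratic with one tier keeping $s$ weights, the ratio rule has $\Omega(s/\log s)$ times the excess loss of a cutoff with the same average upload. Finally, we determine the exact worst-case gradient floor of the ratio rule. It is quadratic in small pruning ratios and needs no assumption on pruning noise.

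## I. Introduction

Time-triggered federated learning (FL) aggregates at fixed intervals and groups users into tiers by the number of intervals they need [3]. Zhang, Deng and Mahmoodi [1], [2] add model pruning so that each tier meets its deadline. Following Liu et al. [4], they score a weight by $|w_j-\hat w_j|$, the amount by which local training changes it.

The convergence analyses in [1], [2], [4] do not use this score. They assume that pruning a fraction $\rho$ of the weights removes squared norm at most $\rho D^2$, and they obtain an error floor linear in $\rho$. The general theory of Zhou et al. [5] rests on a similar assumption, while Khaled and Richtárik [6] treat unbiased random compression of the iterates. For the update score, the noise assumption is doubtful. A large weight that has reached its optimum has score zero, so it is the first to be removed.

Masks are known to act as regularizers. LeJeune et al. [7] identify the penalties behind adaptive dropout and magnitude pruning. Greedy steps combined with shrinkage of all coordinates solve norm-constrained problems [8], [9], with the constraint level supplied as an input. For sparsified gradients with error feedback, Sahu et al. [10] argue that a fixed threshold is preferable to a fixed count. In the present setting the mask depends on the gradient, it erases the weights themselves, and its level is set by competition among coordinates.

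We therefore ask what pruning by update size converges to, and whether it matters that the ratio is fixed rather than the cutoff. To our knowledge, these questions have not been treated in the literature. Under the assumptions of Section III-A, with damped averaging and nearly homogeneous data, our contributions are as follows.

1. Fixed cutoffs drive the iterates towards stationary points of a penalized loss, also when the loss is nonconvex. The tiers determine the penalty in closed form (Theorem 1).
2. With a common fixed ratio and a convex loss, every point at which the iterates settle has excess loss controlled by $\|u\|_1^2/d$, where $u$ is a minimizer and $d$ is the dimension. For strongly convex losses, a cutoff achieves this bound without exceeding the budget on average (Theorem 2).
3. Every trajectory of the ratio rule obeys a bound with $\|u\|_2^2$ in place of $\|u\|_1^2/d$. It also obeys an exact gradient floor, and it satisfies the noise assumption of [1] on time average (Theorem 3).
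4. The gap between the two loss bounds can reach order $d$. Oscillations attain it up to a logarithm (Theorem 4).

Section II gives the model, Section III the results, and Section IV three examples. Section V concludes, and the proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Multi-tier Framework

Let $F:\mathbb R^d\to\mathbb R$ be the global loss, and let $F_m$ be the loss of tier $m\le M$. Tier $m$ uploads in the rounds $k$ divisible by $m$. Starting from $w^{k-m}$, it computes
$$\tilde y=-\lambda\nabla F_m(w^{k-m}),\qquad \hat w_m=w^{k-m}+\tilde y,$$
and chooses a mask $\theta_m\in\{0,1\}^d$. The server sets
$$w^k=w^{k-1}+\sum_{m\mid k}\alpha_m\big(\theta_m\odot\hat w_m-w^{k-1}\big),\tag{1}$$
where $\alpha_m>0$ and $\sum_m\alpha_m\le1$. This is Eq. (4) of [1] with constant weights and with pruned entries read as zeros. Users who choose their own masks are covered by listing a tier once per user. Define
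$$r=\sum_m\frac{\alpha_m}{m},\qquad p_m=\frac{\alpha_m}{mr},\qquad \gamma=Mr .$$

Theorems 1–3 need $\gamma$ to be small. This is achieved by multiplying the limiting weights of [1] by a small mixing factor, as in [13], which leaves the shares $p_m$ unchanged.

### B. Pruning by Update Size

The score of weight $j$ is $|\tilde y_j|$, as in Eq. (7) of [1]. We compare two ways of using it.

- **Ratio rule.** Tier $m$ keeps the $s_m=(1-\rho_m)d$ highest scores, with ties broken arbitrarily.
- **Cutoff rule.** Tier $m$ keeps the weights whose score exceeds a constant $\tau_m>0$.

In (1) the mask is applied after the step that defines the score. In [1] the pruned model is then trained. Corollary 1 gives a gradient bound for that order, and all other results concern (1).

### C. Problem Formulation

Write $y(w)=-\lambda\nabla F(w)$ and $y^k=y(w^k)$. Let $\theta_m^k$ be the mask of the job that tier $m$ started in round $m\lfloor k/m\rfloor$. For any quantity $X$, put
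$$\operatorname{avg}X=\frac1K\sum_{k=0}^{K-1}\sum_m p_mX_m^k .$$
We study the long-run behavior of $w^k$ through
$$Y^2=\operatorname{avg}\|y^k\|^2,\qquad D^2=\operatorname{avg}\|w^k\|^2,\qquad Z^2=\operatorname{avg}\|(1-\theta^k_m)\odot w^k\|^2 .$$
Up to normalization, $Y^2$ is the objective minimized in [1], and $Z^2$ is the pruning noise. For the ratio rule we set
$$\bar\rho=\sum_m p_m\rho_m,\qquad \kappa=\frac{\bar\rho}{1-\bar\rho}.$$

## III. Convergence Analysis

### A. Assumptions

1. **Smoothness:** $\nabla F$ is $L$-Lipschitz and $\lambda L\le1$.
2. **Heterogeneity:** $\|\nabla F_m(w)-\nabla F(w)\|\le\zeta$ for all $m$ and $w$.
3. **Boundedness:** $\|w^k\|\le V$ and $\|y^k\|\le V$ for all $k$.

We put $\varepsilon=\lambda\zeta/V+1/(rK)$ and suppose that $\varepsilon\le1$.

In the *slow limit* we take $\zeta=0$, let $K\to\infty$, and then let $\gamma\to0$ with the $p_m$ and $V$ fixed. Terms that vanish in this limit are written $o(1)$.

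### B. Fixed Cutoffs

For $a\ge0$, define the interval
$$\Theta(a)=\Big[\sum_{\tau_m<a}p_m,\ \sum_{\tau_m\le a}p_m\Big].$$
It is the share of tiers that keep a weight with score $a$. Let $\tau_-$ and $\tau_+$ be the smallest and largest cutoffs.

As $(a,\theta)$ climbs the graph of $\Theta$ from $(\tau_-,0)$ to $(\tau_+,1)$, the number $x=a\theta/(1-\theta)$ increases continuously and strictly from $0$ to $\infty$. This defines a continuous nondecreasing function $a=\omega(x)$, and with it the convex penalty
$$\Omega(x)=\int_0^{|x|}\omega(t)\,dt .$$
The penalty alternates between linear and quadratic pieces. If all cutoffs equal $\tau$, then $\Omega(x)=\tau|x|$.

Let $R(w)=w-\operatorname{prox}_\Omega(w+y(w))$, with the proximal map applied to each coordinate. The zeros of $R$ are exactly the stationary points of $\lambda F(w)+\sum_j\Omega(w_j)$.

**Theorem 1:** Let Assumptions 1–3 hold and $\gamma\le1/18$. Suppose that tier $m$ keeps every score above $\tau_m+\delta$ and prunes every score below $\tau_m-\delta$. Then
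$$\operatorname{avg}\|R(w^k)\|^2\le C\big(\delta+\sqrt{\gamma+\varepsilon}\big),$$
where $C$ depends only on $d$, $V$, the $\tau_m$ and the $p_m$. If $F$ is strongly convex, the same bound holds for $\operatorname{avg}\|w^k-w^*\|^2$, where $w^*$ minimizes the penalized loss. The constant then also depends on $\lambda$ and the modulus of convexity.

The cutoff rule is the case $\delta=0$. With a common cutoff it solves a Lasso problem, whatever the tier periods and shares. The theorem also covers any run of the ratio rule in which the $s_m$-th largest score stays within $\delta$ of a constant $\tau_m>0$.

### C. Fixed Ratios

Call $(w^*,\tau)$, with $\tau>0$, a *balanced pair* for the budget $s$ if
$$y(w^*)\in\tau\,\partial\|w^*\|_1,\qquad \sum_j\frac{|w_j^*|}{|w^*_j|+\tau}=s .\tag{2}$$
We say that the iterates *settle* at $w^*$ if $\limsup_k\|w^k-w^*\|\to0$ along some sequence $\gamma\to0$.

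**Theorem 2:** Let Assumptions 1–3 hold, let all tiers have the same budget $0<s<d$, and consider the slow limit.

(a) If the ratio rule settles at $w^*$, then either $\nabla F(w^*)=0$ or $w^*$ belongs to a balanced pair.

(b) If $F$ is strongly convex and its minimizer has more than $s$ nonzero entries, then a balanced pair $(w^*,\tau)$ exists. The cutoff rule with this $\tau$ satisfies $\operatorname{avg}\|w^k-w^*\|^2\to0$ and keeps $s+o(1)$ weights on average.

(c) If $F$ is convex, every balanced pair satisfies, for all $u$,
$$\lambda\big(F(w^*)-F(u)\big)\le\frac{\kappa}{4}\,\frac{\|u\|_1^2}{d}.\tag{3}$$

The next result applies whether or not the iterates settle.

**Theorem 3:** Let Assumptions 1–3 hold and $\bar\rho\le\rho_0<1$. There is a $\gamma_0>0$, depending only on $\rho_0$, such that for $\gamma\le\gamma_0$ the ratio rule satisfies
$$Y\le(\kappa+O(\gamma))\,D+O(\sqrt\varepsilon)\,V,\tag{4}$$
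$$Z^2\le(\bar\rho+O(\gamma))\,D^2+O(\sqrt\varepsilon)\,V^2 .\tag{5}$$
If $F$ is convex, then for all $u$,
$$\lambda\big(\operatorname{avg}F(w^k)-F(u)\big)\le\frac\kappa4\|u\|_2^2+O(\gamma)\big(\|u\|^2+D^2\big)+O(\sqrt\varepsilon)V(V+\|u\|).\tag{6}$$
The implied constants depend only on $\rho_0$. The coefficients $\kappa$ in (4) and $\bar\rho$ in (5) are attained for every choice of tiers and ratios.

By (5), the noise assumption of [1] is enforced by the dynamics on time average, although a single mask can violate it. By (4), the floor of $\operatorname{avg}\|\nabla F\|^2$ is $\kappa^2D^2/\lambda^2$, which is quadratic in small $\bar\rho$.

Bounds (3) and (6) differ by the factor $d\|u\|_2^2/\|u\|_1^2$, which can be of order $d$. This gap is real.

**Theorem 4:** For every $s\ge16$ and $d=s+1$, there is a strongly convex quadratic $F$ with $\lambda L\le1$ whose minimizer is $u=(1,1/s,\dots,1/s)$ and which has the following properties. Take $M=1$, $\zeta=0$ and $w^0=0$.

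(a) For every $\alpha_1\in(0,1]$, the ratio rule with budget $s$ has
$$\liminf_{K\to\infty}\lambda\big(\operatorname{avg}F(w^k)-F(u)\big)\ge\frac1{5000\,s\ln s}.$$
For $s>128$ it does not settle.

(b) In the slow limit, some cutoff rule keeps $s+o(1)$ weights on average and has $\lambda(\operatorname{avg}F(w^k)-F(u))\le 1/s^2+o(1)$.

For this loss the leading term of (6) is about $1/(4s)$, so (6) is attained up to a factor $O(\log s)$. The mechanism is a relaxation oscillation. The large weight converges slowly until its score is the lowest. Pruning it then raises the other scores faster than its own, so it stays pruned until it has lost half of its optimal value.

The same separation holds for every $d>s$. To see this, add independent coordinates with small quadratic losses minimized at zero. Both rules always prune them.

### D. Training after Pruning, and Resource Allocation

**Corollary 1:** Suppose that each tier chooses $\theta$ by the ratio rule but uploads $\theta\odot(w-\lambda\nabla F_m(\theta\odot w))$. Under Assumptions 1–3 and $\bar\rho<1$, in the slow limit,
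$$Y\le\frac{(\sqrt\kappa+\lambda L)(\sqrt\kappa+2\lambda L)}{\sqrt{1-\bar\rho}}\,D+o(1).$$
In particular, if $0<\bar\rho\le1/2$ and $\lambda L=\sqrt\kappa$, then
$$\operatorname{avg}\|\nabla F\|^2\le \frac{36\,\bar\rho L^2D^2}{(1-\bar\rho)^2}+o(1).$$

In this regime, a floor linear in the pruning ratio therefore follows without the noise assumption.

For (1), the worst-case floor is exact and increases with $\bar\rho$. A bandwidth allocation that minimizes this floor should thus minimize $\sum_m(\alpha_m/m)\rho_m$. This is the linear objective of [1], with the weights $\alpha_m/m$ in place of those used there.

## IV. Examples

The following examples are analytical.

**Example 1 (two tiers).** For $M=2$, the weights of [1] tend to $(1/3,2/3)$, so $p_1=p_2=1/2$. Then $\omega(x)=\min\{\max\{x,\tau_-\},\tau_+\}$. Small and large weights receive $\ell_1$ penalties of different strengths, and intermediate weights receive a ridge penalty.

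**Example 2 (equality in Theorem 3).** Let $\lambda F=\frac12\|w-\mathbf 1\|^2$, $\zeta=0$ and $w^0=0$. Every upload equals its mask, so $w^k\in[0,1]^d$. We apply Lemma 1 of Appendix A in the slow limit.

The choice $\Phi=\sum_jw_j$ gives $\operatorname{avg}\sum_jw_j=(1-\bar\rho)d+o(1)$. The choice $\Phi=\frac12\|w\|^2$ gives $D^2=\operatorname{avg}\langle w,\theta\rangle+o(1)$. Each mask keeps the smallest entries of a point within $o(1)$ of $w^k$, so
$$D^2\le(1-\bar\rho)\operatorname{avg}\textstyle\sum_jw_j+o(1)=(1-\bar\rho)^2d+o(1).$$
Hence $\operatorname{avg}\|w-(1-\bar\rho)\mathbf 1\|^2\to0$. It follows that $Y/D\to\kappa$ and $Z^2/D^2\to\bar\rho$.

**Example 3 (damping is necessary).** Let $M=1$, $\alpha_1=1$, $s=d-1$, $w^0=0$, and
$$\lambda F(x,z)=\tfrac12(x-1)^2+\tfrac14\textstyle\sum_{j=1}^{d-1}(z_j-1/d)^2 .$$
The $z_j$ stay in $[0,1/d)$, so their scores lie in $(0,1)$. The weight $x$ is therefore kept at $0$ and pruned at $1$, and it alternates between these values. For even $K$ we get $Y^2\ge1/2$, $Z^2\ge1/2$ and $D^2\le1$, although $\bar\rho=1/d$.

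## V. Conclusion

With damped averaging and homogeneous data, pruning by update size is an implicit $\ell_1$-type regularizer when its cutoffs are fixed. Fixing the ratio instead can produce oscillations that cost a factor nearly linear in the number of retained weights. Even then, the pruning noise and the gradient obey exact average bounds.

The cutoff rule meets the upload budget only on average, so it does not by itself satisfy a deadline on every upload. We have not determined the long-run behavior for strongly heterogeneous data, or whether the logarithm in Theorem 4 can be removed.

## Appendix A: A Balance Lemma

The long-run mean of $\langle\nabla\Phi,\text{velocity}\rangle$ vanishes along a bounded trajectory. This principle is familiar from nonsmooth dynamics [12], and we need a finite-time version with delays. Define
$$v_m^k=\theta_m^k\odot y^k-(1-\theta_m^k)\odot w^k,\qquad e_k=\max_{i\ge0,\ |i-k|\le M}\|w^i-w^k\|,$$
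and let $U^2=\operatorname{avg}\|v\|^2$ and $E^2=\operatorname{avg}e_k^2$. Let $\tilde y_m^k$ be the local update of the job with mask $\theta_m^k$.

**Lemma 1:** Let Assumptions 1–3 hold and $\gamma\le1/18$. For arbitrary masks,
$$\|\tilde y_m^k-y^k\|\le e_k+\lambda\zeta,\qquad e_k\le12\gamma V,\qquad E\le6\gamma(U+5\sqrt\varepsilon V).$$
Suppose that $\nabla\Phi$ is $\Lambda$-Lipschitz and bounded by $\bar H$ on the ball $\|w\|\le V$, and put $H^2=\operatorname{avg}\|\nabla\Phi(w^k)\|^2$. Then
$$\big|\operatorname{avg}\langle\nabla\Phi(w^k),v_m^k\rangle\big|\le\Lambda E(U+3E+\lambda\zeta)+3HE+4\bar HV\varepsilon .\tag{7}$$

*Proof.* The first inequality follows from Assumptions 1 and 2. Let $\Delta_m^k$ be the bracket in (1) produced by the job with mask $\theta_m^k$. This job starts and ends within $M$ rounds of $k$, so
$$\|\Delta_m^k\|\le4V,\qquad \|\Delta_m^k-v_m^k\|\le3e_k+\lambda\zeta .\tag{8}$$

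Spread the weight $\alpha_m$ of each job over the $m$ rounds during which it runs, giving each round the weight $rp_m$. Then
$$e_k\le r\sum_{i\ge0,\ -2M<i-k<M}\ \sum_mp_m\|\Delta_m^i\|\le12\gamma V.$$
The Cauchy–Schwarz inequality gives $E^2\le9\gamma^2(\operatorname{avg}\|\Delta\|^2+16V^2M/K)$. Since $M/K\le\varepsilon$ and $\lambda\zeta\le\sqrt\varepsilon V$, (8) yields $E\le3\gamma(U+3E+5\sqrt\varepsilon V)$. The bound on $E$ follows.

By the mean value theorem, $\Phi(w^n)-\Phi(w^{n-1})=\sum_{m\mid n}\alpha_m\langle\nabla\Phi(\xi_n),\Delta_m^{n-1}\rangle$ for some $\xi_n$ between the two iterates. Spread the weights as before. For each round $k$ of the job, replacing the inner product by $\langle\nabla\Phi(w^k),v_m^k\rangle$ changes it by at most
$$\Lambda e_k\|\Delta_m^k\|+\|\nabla\Phi(w^k)\|(3e_k+\lambda\zeta).$$

Now sum over $n\le K$. The left side telescopes and has absolute value at most $2\bar HV$. Jobs unfinished at round $K$ have total weight at most $1$, so adding their terms costs at most $2\bar HV$. Dividing by $rK$ and applying Cauchy–Schwarz gives (7). ∎

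## Appendix B: Proof of Theorem 1

Let $p_-=\min_mp_m$ and $c=p_-\tau_-/(2\tau_+)$. We first show that, for real $x$ and $y$, $\theta\in\Theta(|y|)$ and $\xi\in\partial\Omega(x)$,
$$(y-\xi)\,v\ge c\,(x^+-x)^2,\qquad v=\theta y-(1-\theta)x,\quad x^+=\operatorname{prox}_\Omega(x+y).\tag{9}$$

By symmetry, take $x\ge0$. The inequality is affine in $\theta$ and continuous in $y$, so we may assume that $|y|$ is not a cutoff. Since $x=\operatorname{prox}_\Omega(x+\xi)$, we have $|x^+-x|\le|y-\xi|$.

If $x=0$, then $|\xi|\le\tau_-$ and $|x^+|\le(|y|-\tau_-)_+$. The left side of (9) is at least $p_-(|y|-\tau_-)_+^2$, which suffices.

If $x>0$, then $\xi=\omega(x)$, and some $\theta_0\in\Theta(\xi)$ satisfies $\theta_0(\xi+x)=x$. There are three cases.

- If $y>\tau_-$, write $v=\theta(y-\xi)+(\theta-\theta_0)(\xi+x)$. Here $\theta\ge p_-$ and $(\theta-\theta_0)(y-\xi)\ge0$, so $(y-\xi)v\ge p_-(y-\xi)^2$.
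- If $|y|<\tau_-$, then $v=-x$ and $0\le x^+\le x$. Hence $(y-\xi)v=(\xi-y)x\ge(x-x^+)^2$.
- If $y<-\tau_-$, then $-v\ge p_-|y|$ and $0<\xi-y\le2|y|\tau_+/\tau_-$. Hence $(y-\xi)v\ge c(y-\xi)^2$.

This proves (9).

We may assume $\delta\le V$, since $R$ is bounded on the ball. Put $\nu=\sqrt{\gamma+\varepsilon}$, and let $\Omega_\nu$ be the Moreau envelope of $\Omega$ with parameter $\nu$. Apply (7) to $\Phi=\lambda F+\sum_j\Omega_\nu(w_j)$. Here $\Lambda\le1+1/\nu$ and $\bar H\le3V+\tau_+\sqrt d$, so
$$\operatorname{avg}\langle\nabla\Phi,v\rangle=O(\nu).\tag{10}$$

Fix $k$ and $j$. Let $x=w_j^k$, $y=y_j^k$, $\theta=\sum_mp_m\theta_{m,j}^k$ and $\xi=\Omega_\nu'(x)$. By Lemma 1, every tier's score is within $12\gamma V+\lambda\zeta$ of $|y|$. The graph of $\Theta$ is connected, so $\theta\in\Theta(|y'|)$ for some $y'$ with $|y'-y|\le\delta+12\gamma V+\lambda\zeta$. Also $\xi\in\partial\Omega(x')$ for some $x'$ with $|x'-x|\le\nu\tau_+$.

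Apply (9) at $(x',y')$. For fixed $\theta$ and $\xi$, both sides are Lipschitz on bounded sets, so
$$(y-\xi)\big(\theta y-(1-\theta)x\big)\ge cR_j(w^k)^2-O(\delta+\nu).$$
Summed over $j$, the left side equals $-\sum_mp_m\langle\nabla\Phi(w^k),v_m^k\rangle$. Averaging and using (10) proves the bound.

If $F$ is $\mu$-strongly convex, then $w\mapsto w-R(w)$ is a contraction with factor $1-\lambda\mu$ and fixed point $w^*$. Hence $\|w-w^*\|\le\|R(w)\|/(\lambda\mu)$. ∎

## Appendix C: Proof of Theorem 2

Write $y^*=y(w^*)$. Suppose that $\operatorname{avg}\|w^k-w^*\|^2\to0$, and let $\theta^*$ be a limit point of $\operatorname{avg}\theta$. Applying (7) to $\Phi=w_j$ gives
$$\theta_j^*y_j^*=(1-\theta_j^*)w_j^* .\tag{11}$$

(a) Here $\sum_j\theta_j^*=s$. Let $\tau$ be the $s$-th largest of the $|y_j^*|$. If $|y_j^*|>\tau$, then weight $j$ is eventually always kept, so $\theta_j^*=1$ and (11) gives $y_j^*=0$, a contradiction. Thus $\|y^*\|_\infty=\tau$, and $\tau=0$ gives $\nabla F(w^*)=0$.

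Now let $\tau>0$. If $|y_j^*|<\tau$, then $\theta_j^*=0$ and so $w_j^*=0$. If $|y_j^*|=\tau$, then (11) shows that $w_j^*$ is zero or has the sign of $y_j^*$, and that $\theta_j^*=|w_j^*|/(|w_j^*|+\tau)$. Summing over $j$ gives (2).

(b) The minimizer of $\lambda F+\tau\|\cdot\|_1$ is continuous in $\tau\ge0$. Along this path, the sum in (2) vanishes for large $\tau$ and exceeds $s$ for small $\tau$. It therefore equals $s$ for some $\tau$, and Theorem 1 gives convergence for that cutoff.

If $|y_j^*|<\tau$, then weight $j$ is kept only when $w^k$ is a fixed distance from $w^*$, so $\theta_j^*=0=w_j^*$. Otherwise (11) gives $\theta_j^*=|w_j^*|/(|w_j^*|+\tau)$. Hence $\sum_j\theta_j^*=s$.

(c) The function $x\mapsto x/(x+\tau)$ is concave, so (2) and Jensen's inequality give $\|w^*\|_1\ge d\tau/\kappa$. By convexity,
$$\lambda(F(w^*)-F(u))\le\langle y^*,u-w^*\rangle\le\tau\|u\|_1-\frac{d\tau^2}{\kappa}\le\frac{\kappa\|u\|_1^2}{4d}.\qquad∎$$

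## Appendix D: Proofs of Theorem 3 and Corollary 1

Let $A^2=\operatorname{avg}\|\theta\odot y\|^2$ and $B^2=Y^2-A^2$, so that $U^2=A^2+Z^2$. Put $\eta=\gamma(U^2+Y^2)+\varepsilon V^2$. By Lemma 1, both $(E+\lambda\zeta)(U+Y)$ and $(E+\lambda\zeta)^2$ are $O(\eta)$.

**The mask.** The top-$s$ inequality [11] states that $\|(1-\theta_m)\odot\tilde y\|\le\sqrt{\rho_m}\|\tilde y\|$. With Lemma 1 and Minkowski's inequality, it gives
$$B\le\sqrt{\bar\rho}\,Y+2(E+\lambda\zeta),\qquad\text{hence}\qquad(1-\bar\rho)Y^2\le A^2+O(\eta).\tag{12}$$

**Two balances.** Applying (7) to $\lambda F$ and to $\frac12\|w\|^2$ gives
$$A^2=\operatorname{avg}\langle(1-\theta)\odot y,w\rangle+O(\eta),\tag{13}$$
$$Z^2=\operatorname{avg}\langle\theta\odot y,w\rangle+O(\eta+\gamma D^2).\tag{14}$$
By (12) and (13),
$$A^2\le\sqrt{\bar\rho}\,YZ+O(\eta)\le\tfrac12(1-\bar\rho)Y^2+\tfrac\kappa2Z^2+O(\eta)\le\tfrac12A^2+\tfrac\kappa2Z^2+O(\eta).$$
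Thus $A^2\le\kappa Z^2+O(\eta)$, and therefore $A^2\le\bar\rho U^2+O(\eta)$.

Combine this with (12), and absorb the terms $\gamma Y^2$ and $\gamma A^2$ for small $\gamma$. With $a=\kappa+C\gamma$ for a suitable constant $C$, we obtain
$$Y^2\le aU^2+O(\varepsilon V^2),\qquad A^2\le aZ^2+O(\varepsilon V^2).\tag{15}$$
Adding (13) and (14) gives $U^2\le YD+O(\eta+\gamma D^2)$. Together with (15), this shows that $U^2+Y^2=O(D^2+\varepsilon V^2)$. Consequently $\eta=O(\gamma D^2+\varepsilon V^2)$, and
$$U^2=\operatorname{avg}\langle y,w\rangle+O(\gamma D^2+\varepsilon V^2).\tag{16}$$

**Bound (4).** By (15) and (16), $Y^2\le a(YD+C'\gamma D^2)+C'\varepsilon V^2$ for some constant $C'$. Solving this quadratic inequality gives $Y\le(a+C'\gamma)D+\sqrt{C'\varepsilon}\,V$.

**Bound (5).** Put $X^2=D^2-Z^2$. By (14) and (15),
$$Z^2\le\sqrt a\,ZX+O(\gamma D^2+\sqrt\varepsilon V^2)\le\tfrac12Z^2+\tfrac a2X^2+O(\gamma D^2+\sqrt\varepsilon V^2).$$
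Rearranging gives (5), because $a/(1+a)=\bar\rho+O(\gamma)$.

**Bound (6).** By convexity and (16), the left side of (6) is at most $Y\|u\|-U^2+O(\gamma D^2+\varepsilon V^2)$. Insert (15) and use $\sqrt a\,U\|u\|-U^2\le a\|u\|^2/4$.

Example 2 proves that the two coefficients are attained. ∎

**Proof of Corollary 1.** The proof of Lemma 1 applies, with different numerical constants, after $v$ is replaced by $v+h$, where
$$h=\theta\odot\big(y(\theta\odot w)-y(w)\big),\qquad \operatorname{avg}\|h\|^2\le(\lambda LZ)^2.$$
Pass to limits along a subsequence, so that all error terms vanish. Then (12) gives $B\le\sqrt\kappa A$ and $Y\le A/\sqrt{1-\bar\rho}$. The two balances become
$$A^2\le BZ+\lambda LAZ,\qquad Z^2\le(A+\lambda LZ)D.$$
The first gives $A\le(\sqrt\kappa+\lambda L)Z$, and the second then gives $Z\le(\sqrt\kappa+2\lambda L)D$. Combining the three bounds proves the claim. ∎

## Appendix E: Proof of Theorem 4

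Write $w=(x,z_1,\dots,z_s)$ and $\alpha=\alpha_1$. Put
$$q=1-x,\qquad S=\sum_jz_j,\qquad b=\tfrac12\big(1+\tfrac q2-S\big),\qquad\mu=\frac1{12s^2},$$
and define
$$\lambda F=\frac{q^2}{32s}+\frac{b^2}{s}+\frac\mu2\sum_j\Big(z_j-\frac Ss\Big)^2 .$$
This nonnegative quadratic vanishes only at $u$, so it is strongly convex. Its Hessian has norm at most $\frac12+\frac3{16s}+\mu<1$. The local updates are
$$y_x=\frac as\quad\text{with}\quad a=\frac q{16}+\frac b2,\qquad\qquad y_j=\frac bs-\mu\Big(z_j-\frac Ss\Big).$$

**An invariant region.** We show by induction that
$$0\le q\le1,\qquad z\ge0,\qquad b\ge\frac1{2s}.\tag{17}$$
This holds at $w^0=0$, where $q=1$ and $b=3/4$.

Under (17) we have $S\le3/2$. Hence $g=s\mu(\max_jz_j-S/s)$ satisfies $0\le g\le1/(8s)\le b/4$, and all local updates are positive. Let
$$\Gamma=s\big(\min_jy_j-y_x\big)=\frac b2-\frac q{16}-g .$$
Exactly one weight is pruned in each round, so there are two types of round.

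*Type A: $x$ is pruned.* This requires $\Gamma\ge0$, so $b\ge q/8$. The updates are
$$q^+=q+\alpha(1-q),\qquad b^+=\Big(1-\frac\alpha2\Big)b+\frac{\alpha(1-q)}4,\qquad g^+=(1-\alpha\mu)g .$$
If $q>1/2$, then $b^+\ge b/2\ge1/32\ge1/(2s)$. If $q\le1/2$, then $b^+\ge(1-\frac\alpha2)b+\frac\alpha8\ge1/(2s)$, and moreover
$$\Gamma^+\ge\Big(1-\frac\alpha2\Big)\Gamma+\alpha\Big(\frac{2-3q}{32}-\frac g2\Big)>0 .$$
So a type A round with $q\le1/2$ is followed by another type A round.

*Type B: a largest $z_j$ is pruned.* This requires $\Gamma\le0$, so $b\le q/4$. Therefore $q\ge2/s$, $S\ge1$, and $q/16\le a\le3q/16$. The updates satisfy
$$q^+=q-\frac{\alpha a}s,\qquad S^+\le S+\alpha\Big(b-\frac Ss\Big),$$
and hence
$$b^+\ge\Big(1-\frac\alpha2\Big)b+\frac\alpha{2s}\Big(S-\frac a2\Big)\ge\frac1{2s}.$$

Both types of round also preserve $0\le q\le1$ and $z\ge0$. This proves (17).

**Repeated collapse.** Consider a stretch of consecutive rounds with $q\le1/2$. It consists of type B rounds followed by type A rounds.

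Each type B round has $q\ge2/s$ and multiplies $q$ by at most $1-\alpha/(16s)$. There are therefore at most $1+(16s/\alpha)\ln(s/4)$ of them. Each type A round increases $q$ by at least $\alpha/2$, so there are at most $1+1/\alpha$ of those. Thus any $\lfloor(16s/\alpha)\ln s\rfloor$ consecutive rounds include one with $q>1/2$.

In every round, $q^+\ge(1-3\alpha/(16s))q$. A round with $q>1/2$ therefore begins a run of $\lceil2s/\alpha\rceil$ rounds with $q\ge1/4$, in each of which $\lambda F\ge1/(512s)$. Every block of $\lfloor(16s/\alpha)\ln s\rfloor+\lceil2s/\alpha\rceil\le(17s/\alpha)\ln s$ rounds contains such a run. The long-run average of $\lambda F$ is thus at least
$$\frac{2}{17\ln s}\cdot\frac1{512s}\ge\frac1{5000\,s\ln s}.$$

Here $\kappa=1/s$ and $\|u\|_1=2$. By Theorem 2(a) and (c), any settling point has $\lambda F\le1/s^2$. But $\lambda F>1/(128s)$ infinitely often for every $\alpha$, so the iterates cannot settle when $s>128$. This proves (a).

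**The cutoff rule.** It remains to verify Assumption 3 uniformly in $\alpha$. Let $\Phi=\lambda F+\frac12\|w\|^2$, which is $2$-smooth. For any mask, $\langle\nabla\Phi,v\rangle=\langle w,y\rangle-\|v\|^2$. Therefore
$$\Phi(w+\alpha v)\le\Phi(w)+\alpha\langle w,y\rangle .$$
By strong convexity, $\langle w,y\rangle\le0$ outside a bounded set, so the iterates are bounded uniformly in $\alpha$. Theorem 2(b) and (c) now give (b), since $\kappa\|u\|_1^2/(4d)=1/(s(s+1))$. ∎

## References

[1] X. Zhang, Y. Deng, and T. Mahmoodi, "Joint model pruning and resource allocation for wireless time-triggered federated learning," arXiv:2408.01765, 2024.

[2] X. Zhang, Y. Deng, and T. Mahmoodi, "TT-Prune: Joint model pruning and resource allocation for communication-efficient time-triggered federated learning," arXiv:2511.04653, 2025.

[3] X. Zhou et al., "Time-triggered federated learning over wireless networks," arXiv:2204.12426, 2022.

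[4] X. Liu, S. Wang, Y. Deng, and A. Nallanathan, "Adaptive federated pruning in hierarchical wireless networks," arXiv:2305.09042, 2023.

[5] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," NeurIPS, 2023.

[6] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716, 2019.

[7] D. LeJeune, H. Javadi, and R. G. Baraniuk, "The flip side of the reweighted coin: Duality of adaptive dropout and regularization," arXiv:2106.07769, 2021.

[8] R. M. Freund, P. Grigas, and R. Mazumder, "A new perspective on boosting in linear regression via subgradient optimization and relatives," *Annals of Statistics*, 2017.

[9] S. Xie and Z. Li, "Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization," ICML, 2024.

[10] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," NeurIPS, 2021.

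[11] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[12] J. Bolte, E. Pauwels, and R. Ríos-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098, 2020.

[13] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.
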